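# Invariant Subspace Decomposition by Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the decomposition theorem of Lazzaretto, Peters and Pfister (2025), which recovers a time-varying regression parameter from one pooled and one local optimization problem. We prove it at full strength by completing a single square, with no auxiliary lemma, pseudoinverse or block diagonalization. We also revisit their finite sample guarantee. As printed it is false, and we give a two-dimensional counterexample. Under two conventions that the original proof already uses, a short argument shows that both of its inequalities hold if and only if the invariant component is estimated with risk $O(1/n)$.

## 1 Introduction

When a regression parameter drifts, old observations are plentiful but may be misleading. Varying-coefficient methods (Hastie and Tibshirani, 1993) respond by fitting locally. Meinshausen and Bühlmann (2015) instead seek one parameter with the best worst-case explained variance. Invariant subspace decomposition (ISD), due to Lazzaretto, Peters and Pfister (2025, henceforth LPP), pools all past data in some directions and fits locally in the others. Its central result, Theorem 1 of LPP, is that the true parameter at time $t$ satisfies

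$$
\gamma_t=\underbrace{\operatorname*{arg\,max}_{\beta\in\mathcal S^{\rm inv}}\overline{\Delta\mathrm{Var}}(\beta)}_{=:\ \beta^{\rm inv}}+\underbrace{\operatorname*{arg\,max}_{\beta\in\mathcal S^{\rm res}}\Delta\mathrm{Var}_t(\beta)}_{=:\ \delta_t^{\rm res}}. \tag{1}
$$

Here $\Delta\mathrm{Var}_t$ is the explained variance at time $t$ and $\overline{\Delta\mathrm{Var}}$ is its average over the past. All references to statements of LPP are to the arXiv version.

The only earlier proof of (1) that we know is the original one, which rests on five lemmas. They construct a joint block diagonalizer, verify the Moore–Penrose identities for its blocks, and show that a projection of $\gamma_t$ and a constrained maximizer are given by the same pseudoinverse formula. We compute neither object. On each subspace, the explained variance is a constant minus the squared distance to the corresponding component of $\gamma_t$, and (1) can be read off. Viewing explained variance through the covariance norm is not new: Meinshausen and Bühlmann (2015) characterize the maximin effect in this way.

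The finite sample guarantee, Theorem 3 of LPP, needs a correction before it can be proved. We obtain the corrected version by splitting one inverse Gram matrix into two positive semidefinite parts. The ingredients are classical. Durbin (1953) studies regression with an extraneous estimate of one coefficient. The variance saved by not estimating known coefficients is a standard fact, discussed for example by Kedem and Wen. The trace formula for the least squares risk and the use of Jensen's inequality on it appear in Mourtada (2022) and in LPP. The closest later work is Lazzaretto, Peters and Pfister (2026). It proves regret bounds for ISD in bandits and tracks the effect of the historical estimation error on the local fit, assuming bounded features, bounded parameters and a well-conditioned historical design.

Section 2 states the decomposition theorem, Section 3 its consequence for zero-shot prediction, and Section 4 the finite sample guarantee. Appendix A verifies the counterexamples and Appendix B contains the proofs. No result of LPP is used.

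## 2 The subspace decomposition

We write $[n]=\{1,\dots,n\}$, $|v|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, and $\Pi_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$. The symbol $\preceq$ denotes the Loewner order.

**Setting 1.** The pairs $(X_t,Y_t)\in\mathbb R^p\times\mathbb R$, $t\in\mathbb N$, are independent and square integrable, with
$$
Y_t=X_t^\top\gamma_t+\epsilon_t,\qquad \mathbb E[\epsilon_t\mid X_t]=0,\qquad \Sigma_t:=\operatorname{Var}(X_t)\succ0 .
$$
The first $n$ pairs are the *historical data*.

Since $\operatorname{Cov}(X_t,Y_t)=\Sigma_t\gamma_t$, the explained variance is
$$
\Delta\mathrm{Var}_t(\beta):=\operatorname{Var}(Y_t)-\operatorname{Var}(Y_t-X_t^\top\beta)=2\beta^\top\Sigma_t\gamma_t-\beta^\top\Sigma_t\beta. \tag{2}
$$
We put $\overline{\Delta\mathrm{Var}}:=\frac1n\sum_{t=1}^n\Delta\mathrm{Var}_t$.

### 2.1 The two subspaces

The definitions and assumptions in this subsection are those of LPP. Two subspaces $\mathcal S,\mathcal S'$ are *uncorrelated at time $t$* if $\operatorname{Cov}(\Pi_{\mathcal S}X_t,\Pi_{\mathcal S'}X_t)=0$. This covariance is $\Pi_{\mathcal S}\Sigma_t\Pi_{\mathcal S'}$, so the condition says that
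$$
v^\top\Sigma_tw=0\qquad\text{for all }v\in\mathcal S,\ w\in\mathcal S'. \tag{3}
$$
A subspace is *opt-invariant* on a set of times if the maximizer of $\Delta\mathrm{Var}_t$ over it is the same for all $t$ in that set.

Consider the orthogonal decompositions of $\mathbb R^p$ into nonzero subspaces that are pairwise uncorrelated at every $t\in[n]$. One with the largest possible number of summands is an *irreducible partition*. Given such a partition, $\mathcal S^{\rm inv}$ is the sum of its members that are opt-invariant on $[n]$, and $\mathcal S^{\rm res}=(\mathcal S^{\rm inv})^\perp$ is the sum of the others.

**Assumption 1 (uniqueness).** All irreducible partitions give the same $\mathcal S^{\rm inv}$.

**Assumption 2 (generalization).** For every irreducible partition, (i) $\mathcal S^{\rm inv}$ and $\mathcal S^{\rm res}$ are uncorrelated at every $t\in\mathbb N$, and (ii) $\mathcal S^{\rm inv}$ is opt-invariant on $\mathbb N$.

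**Example 1.** Let $X_t$ be uniform on the four points $(\pm1,\pm2)$ for odd $t$, and on the four points $(\pm\sqrt2,0)$, $(0,\pm2\sqrt2)$ for even $t$. Let $\epsilon_t$ be standard normal and independent of $X_t$. Let $\gamma_t=(0,g_t)^\top$, where $g_t=t^2$ if $t\in\{1,3,9,27,\dots\}$ and $g_t=0$ otherwise.

Then $\Sigma_t=\operatorname{diag}(1,4)$ for all $t$, so the coordinate axes form the only irreducible partition. By (2), the maximizers on the two axes are $0$ and $(0,g_t)^\top$. For $n\ge2$, therefore, $\mathcal S^{\rm inv}$ is the first axis, $\mathcal S^{\rm res}$ is the second, and both assumptions hold.

### 2.2 Separating the optimization

**Theorem 1 (LPP, Theorem 1).** *Consider Setting 1 under Assumption 2, and construct $\mathcal S^{\rm inv}$ and $\mathcal S^{\rm res}$ from any irreducible partition. Then, for all $t\in\mathbb N$, both maximizers in (1) are unique and (1) holds. Under Assumption 1, the decomposition does not depend on the partition.*

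The proof is in Appendix B.1 and uses only (2) and (3).

**Remark 1 (non-orthogonal subspaces).** The proof needs neither irreducibility nor Euclidean orthogonality. It gives (1) for every direct sum $\mathbb R^p=\mathcal S^{\rm inv}\oplus\mathcal S^{\rm res}$ satisfying (i) and (ii) of Assumption 2. Under these conditions, the oblique components treated separately in Appendix C of LPP also solve the two problems in (1).

## 3 The zero-shot task

Without recent data, nothing is known about $\delta^{\rm res}_t$. Completing the same square shows that $\beta^{\rm inv}$ is then the best choice in the worst case (Appendix B.2).

**Theorem 2 (LPP, Theorem 2).** *Under the hypotheses of Theorem 1 and for every $t\in\mathbb N$, the vector $\beta^{\rm inv}$ is the unique maximizer over $\mathbb R^p$ of*
$$
\beta\mapsto\inf_{\gamma\in\beta^{\rm inv}+\mathcal S^{\rm res}}\big(2\beta^\top\Sigma_t\gamma-\beta^\top\Sigma_t\beta\big).
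$$

## 4 The ISD estimator in finite samples

### 4.1 Estimating the two components

**Setting 2.** Setting 1 and Assumption 2 hold. The two subspaces are known and have dimensions $d=\dim\mathcal S^{\rm inv}$ and $r=\dim\mathcal S^{\rm res}$. The *adaptation data* are observed in a window $\mathcal I$ of $m\ge p$ consecutive times after $n$, and $t^*$ is a time after $\mathcal I$. On $\mathcal I\cup\{t^*\}$, the quantities $\gamma_t$, $\Sigma_t$ and $\operatorname{Var}(\epsilon_t)=\sigma_{\rm ad}^2$ are constant. For some $c>0$, almost surely,
$$
G:=\sum_{t\in\mathcal I}X_tX_t^\top\succeq cm\,I_p .
$$

Let $\hat\beta^{\rm inv}$ minimize $\sum_{t\le n}(Y_t-X_t^\top\beta)^2$ over $\mathcal S^{\rm inv}$. As in LPP, this minimizer is taken to be almost surely unique. Let $\hat\gamma^{\rm ISD}$ and $\hat\gamma^{\rm OLS}$ minimize $\sum_{t\in\mathcal I}(Y_t-X_t^\top\gamma)^2$ over $\hat\beta^{\rm inv}+\mathcal S^{\rm res}$ and over $\mathbb R^p$, respectively. These are the estimators of LPP. Their risk is measured by
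$$
\operatorname{MSPE}(\hat\gamma):=\mathbb E\big[(X_{t^*}^\top(\hat\gamma-\gamma_{t^*}))^2\big].
$$

### 4.2 Finite sample guarantee

Let $\sigma^2_{\max}>0$ bound the historical noise variances. Theorem 3 of LPP asserts that, in Setting 2, there are constants $C_{\rm inv},C_{\rm res}>0$ such that for all $n,m\ge p$,
$$
\operatorname{MSPE}(\hat\gamma^{\rm ISD})\le\sigma^2_{\max}\frac dn\,C_{\rm inv}+\sigma^2_{\rm ad}\frac rm\,C_{\rm res}, \tag{4}
$$
$$
\operatorname{MSPE}(\hat\gamma^{\rm OLS})-\operatorname{MSPE}(\hat\gamma^{\rm ISD})\ge\sigma^2_{\rm ad}\frac dm-\sigma^2_{\max}\frac dn\,C_{\rm inv}. \tag{5}
$$

**Example 1 (continued).** Place $\mathcal I$ and $t^*$ strictly between two consecutive powers of $3$. Appendix A.1 shows that Setting 2 holds with $c=1/5$ for all $n,m\ge2$, and that
$$
\operatorname{MSPE}(\hat\gamma^{\rm ISD})\ge n^2/81,\qquad \operatorname{MSPE}(\hat\gamma^{\rm OLS})\le 40/m .
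$$
Hence both (4) and (5) fail, whatever the constants.

The historical regression omits $X_t^\top\delta^{\rm res}_t$, and this term acts as additional noise that $\sigma_{\max}^2$ does not control. It drops out of the proof of LPP when the second moment of $\hat\beta^{\rm inv}-\beta^{\rm inv}$ is replaced by its expected conditional variance given the covariates.

Some condition on the historical data is therefore needed. We determine the exact one under the following assumption.

**Assumption 3 (adaptation window).** (i) $\mathbb E[X_t]$ is constant on $\mathcal I\cup\{t^*\}$. (ii) $\mathbb E[\epsilon_t^2\mid X_t]=\sigma^2_{\rm ad}$ for $t\in\mathcal I$.

The proof of LPP uses both parts: it takes these means to be zero, and it takes the conditional covariance of $\hat\gamma^{\rm OLS}$ to be $\sigma^2_{\rm ad}G^{-1}$. Neither part can be dropped (Appendix A.2). Define
$$
M:=\mathbb E[X_{t^*}X_{t^*}^\top],\qquad \kappa:=\lambda_{\max}(M)/c,\qquad R_n:=\mathbb E\|\hat\beta^{\rm inv}-\beta^{\rm inv}\|_M^2\in[0,\infty].
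$$

**Theorem 3.** *In Setting 2 under Assumption 3,*
$$
\operatorname{MSPE}(\hat\gamma^{\rm ISD})\le\kappa R_n+\kappa\,\sigma^2_{\rm ad}\frac rm, \tag{6}
$$
$$
\operatorname{MSPE}(\hat\gamma^{\rm OLS})-\operatorname{MSPE}(\hat\gamma^{\rm ISD})\ge\sigma^2_{\rm ad}\frac dm-\kappa R_n. \tag{7}
$$
*Moreover, let $n,m\ge p$ vary with the subspaces, $M$, $\sigma_{\rm ad}$ and $c$ fixed. Constants satisfying (4) and (5) exist if and only if $\sup_{n\ge p}nR_n<\infty$, and one can then take $C_{\rm res}=\kappa$.*

The proof is in Appendix B.3. For centred covariates, $\kappa=\lambda_{\max}(\Sigma_{t^*})/c$, which is the value of $C_{\rm res}$ given by LPP. By (7), ISD improves on OLS as soon as $\kappa R_n<\sigma_{\rm ad}^2d/m$.

The condition on $R_n$ follows from standard regression hypotheses. Suppose $d\ge1$, since otherwise $R_n=0$. Let the columns of $U$ be an orthonormal basis of $\mathcal S^{\rm inv}$, and set
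$$
Z_t:=U^\top X_t,\qquad \eta_t:=\epsilon_t+X_t^\top\delta_t^{\rm res},\qquad A_n:=\frac1n\sum_{t\le n}Z_tZ_t^\top .
$$

**Proposition 1.** *In Setting 2, the following hold.*

*(i) If $A_n\succeq c_0I_d$ almost surely for some $c_0>0$, and $\mathbb E[X_t]=0$ and $\mathbb E[\eta_t^2|Z_t|^2]\le Ld$ for all $t\le n$, then $R_n\le\lambda_{\max}(M)\,c_0^{-2}L\,d/n$.*

*(ii) If $\mathbb E\operatorname{tr}A_n^{-1}\le Ld$, and $\mathbb E[\eta_t\mid Z_t]=0$ and $\mathbb E[\eta_t^2\mid Z_t]\le s^2$ for all $t\le n$, then $R_n\le\lambda_{\max}(M)\,s^2L\,d/n$.*

The moment bound in (i) holds uniformly in $t$ whenever the covariates, parameters and noise variances are uniformly bounded. Part (ii) is the calculation in the proof of LPP, with $\eta_t$ in place of $\epsilon_t$.

## 5 Summary

The decomposition theorem of LPP follows from completing a square in the covariance norm, and so does the worst-case optimality of the invariant component. Their finite sample guarantee cannot be proved as printed. Under the conventions of its original proof, it holds exactly when the historical estimator has risk $O(1/n)$. Like the original guarantee, ours treats the two subspaces as known.

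## References

J. Durbin. A note on regression when there is extraneous information about one of the coefficients. *Journal of the American Statistical Association*, 48:799–808, 1953.

T. Hastie and R. Tibshirani. Varying-coefficient models. *Journal of the Royal Statistical Society, Series B*, 55(4):757–796, 1993.

B. Kedem and S. Wen. To estimate or not to estimate? Manuscript, math.umd.edu/~bnk/STAT430/wen03.pdf.

M. Lazzaretto, J. Peters and N. Pfister. Invariant subspace decomposition. *Journal of Machine Learning Research*, 26(95):1–56, 2025. arXiv:2404.09962.

M. Lazzaretto, J. Peters and N. Pfister. Invariance-based dynamic regret minimization. arXiv:2603.03843, 2026.

N. Meinshausen and P. Bühlmann. Maximin effects in inhomogeneous large-scale data. *Annals of Statistics*, 43(4):1801–1830, 2015.

J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50(4):2157–2178, 2022.

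## Appendix A. Supporting examples

### A.1 Details for Example 1

The Gram matrix of two consecutive covariates has determinant $8$ and trace $7$ or $13$, so its smallest eigenvalue is at least $8/13$. A window of length $m\ge2$ contains $\lfloor m/2\rfloor\ge m/3$ disjoint consecutive pairs. Hence $G\succeq(m/5)I_2$. The other requirements of Setting 2, as well as Assumption 3, hold by construction, with $\gamma_{t^*}=0$ and $\sigma_{\rm ad}=\sigma_{\max}=1$. In particular,
$$
\operatorname{MSPE}(\hat\gamma^{\rm OLS})=\mathbb E\operatorname{tr}(\Sigma_{t^*}G^{-1})\le40/m .
$$

The first coordinate of $\hat\gamma^{\rm ISD}$ is
$$
\hat b=\frac{\sum_{t\le n}X_{t,1}(X_{t,2}\,g_t+\epsilon_t)}{\sum_{t\le n}X_{t,1}^2}.
$$
The denominator lies in $[1,2n]$, and the terms of the numerator are independent and centred. Let $k>n/3$ be the largest power of $3$ not exceeding $n$. As $k$ is odd, the term with $t=k$ has variance $4k^4+1$. Therefore
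$$
\operatorname{MSPE}(\hat\gamma^{\rm ISD})\ge\mathbb E[\hat b^2]\ge\frac{4k^4}{4n^2}\ge\frac{n^2}{81}.
$$

### A.2 Neither part of Assumption 3 can be dropped

In both examples below, $p=d=1$, $\gamma_t=0$, $\operatorname{Var}(X_t)=\operatorname{Var}(\epsilon_t)=M=1$, and $\operatorname{MSPE}(\hat\gamma^{\rm OLS})$ does not depend on $n$. Letting $n\to\infty$ in (5) would thus give $\operatorname{MSPE}(\hat\gamma^{\rm OLS})\ge1/m$. Let $N_t$ be independent standard normal variables, independent of the covariates.

*Varying means.* Let $\epsilon_t=N_t$. Let $X_t$ be uniform on $\{-1,1\}$ when $t$ is a power of $2$, and on $\{2,4\}$ otherwise. Choose $t^*$ to be a power of $2$ and $\mathcal I$ to contain none. Then part (ii) holds and $R_n\le1/n$, but $\operatorname{MSPE}(\hat\gamma^{\rm OLS})=\mathbb E[1/G]\le1/(4m)$.

*Heteroscedastic noise.* Let $X_t$ be symmetric with $X_t^2$ uniform on $\{1/2,3/2\}$, and let $\epsilon_t=\sqrt2\,\mathbf 1\{X_t^2=1/2\}N_t$. Part (i) holds. By the law of large numbers and bounded convergence,
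$$
m\operatorname{MSPE}(\hat\gamma^{\rm OLS})=\mathbb E\left[\frac{m^{-1}\sum_{t\in\mathcal I}\mathbf 1\{X_t^2=1/2\}}{(G/m)^2}\right]\longrightarrow\frac12 .
$$
The same formula applied to the historical data gives $R_n\le4/n$.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Write $\gamma_t=b_t+\delta_t$ with $b_t\in\mathcal S^{\rm inv}$ and $\delta_t\in\mathcal S^{\rm res}$. For $\beta\in\mathcal S^{\rm inv}$, Assumption 2(i) and (3) give $\beta^\top\Sigma_t\delta_t=0$, so (2) becomes
$$
\Delta\mathrm{Var}_t(\beta)=\|b_t\|_{\Sigma_t}^2-\|\beta-b_t\|_{\Sigma_t}^2 .
$$
Since $\Sigma_t\succ0$, the unique maximizer over $\mathcal S^{\rm inv}$ is $b_t$. By symmetry, the unique maximizer over $\mathcal S^{\rm res}$ is $\delta_t$. Assumption 2(ii) now says that $b_t=b$ does not depend on $t$. As $b$ uniquely maximizes every term of $\overline{\Delta\mathrm{Var}}$ over $\mathcal S^{\rm inv}$, it uniquely maximizes their average. Thus (1) is the identity $\gamma_t=b+\delta_t$. Under Assumption 1, the two subspaces, and hence the two maximizers, are the same for all irreducible partitions. ∎

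### B.2 Proof of Theorem 2

Taking $\gamma=\beta^{\rm inv}$ bounds the infimum above by $\|\beta^{\rm inv}\|_{\Sigma_t}^2-\|\beta-\beta^{\rm inv}\|_{\Sigma_t}^2$. This is less than $\|\beta^{\rm inv}\|^2_{\Sigma_t}$ unless $\beta=\beta^{\rm inv}$. At $\beta=\beta^{\rm inv}$, every admissible $\gamma$ gives exactly $\|\beta^{\rm inv}\|^2_{\Sigma_t}$, by (3). ∎

### B.3 Proof of Theorem 3

Choose a matrix $B$ with $B^\top MB=I_p$ whose last $r$ columns span $\mathcal S^{\rm res}$. Replace each covariate $X$ by $B^\top X$ and each parameter $\gamma$ by $B^{-1}\gamma$. This changes no prediction. The relations $\mathbb E[G]=mM$ and $G\succeq(m/\kappa)M$ become
$$
\mathbb E[G]=mI_p,\qquad G\succeq(m/\kappa)I_p .
$$
As $X_{t^*}$ is independent of the data, $\operatorname{MSPE}(\hat\gamma)=\mathbb E|\hat\gamma-\gamma_{t^*}|^2$. Also $R_n=\mathbb E|u|^2$, where $u:=\hat\beta^{\rm inv}-\beta^{\rm inv}$.

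Let $G_{\rm res}$ be the lower right $r\times r$ block of $G$, and put
$$
H:=\begin{pmatrix}0&0\\0&G_{\rm res}^{-1}\end{pmatrix},\qquad K:=G^{-1}-H .
$$
From $HGH=H$ we get $K=KGK\succeq0$. Hence both $H$ and $K$ lie between $0$ and $G^{-1}\preceq(\kappa/m)I_p$.

Let $\xi:=\sum_{t\in\mathcal I}X_t\epsilon_t$. Up to a constant, the sum of squares on $\mathcal I$ at $\gamma_{t^*}+e$ is $e^\top Ge-2e^\top\xi$. OLS minimizes this over $e\in\mathbb R^p$. By Theorem 1, ISD minimizes it over $e\in u+\mathcal S^{\rm res}$. Their errors are therefore $G^{-1}\xi$ and $u+H(\xi-Gu)=KGu+H\xi$. Given the historical data and the covariates in $\mathcal I$, the vector $\xi$ has mean zero and covariance $\sigma^2_{\rm ad}G$. Thus
$$
\operatorname{MSPE}(\hat\gamma^{\rm OLS})=\sigma^2_{\rm ad}\,\mathbb E[\operatorname{tr}H+\operatorname{tr}K],\qquad
\operatorname{MSPE}(\hat\gamma^{\rm ISD})=\sigma^2_{\rm ad}\,\mathbb E\operatorname{tr}H+\mathbb E|KGu|^2 .
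$$

We bound the three terms. First, $H$ has only $r$ nonzero diagonal entries, so $\operatorname{tr}H\le\kappa r/m$. Second, $K^2\preceq(\kappa/m)K\preceq(\kappa/m)G^{-1}$ and $u$ is independent of $G$, so
$$
\mathbb E|KGu|^2\le\frac\kappa m\,\mathbb E[u^\top Gu]=\kappa R_n .
$$
Third, for $i\le d$ we have $K_{ii}=(G^{-1})_{ii}\ge1/G_{ii}$ by Cauchy–Schwarz, and the other diagonal entries of $K$ are nonnegative. Jensen's inequality gives
$$
\mathbb E\operatorname{tr}K\ge\sum_{i\le d}\frac1{\mathbb E[G_{ii}]}=\frac dm .
$$
This proves (6) and (7).

If $\sup_{n\ge p}nR_n<\infty$, choose $C_{\rm inv}>0$ with $\kappa R_n\le\sigma^2_{\max}C_{\rm inv}\,d/n$ for all $n\ge p$. (When $d=0$, any choice works.) Then (6) and (7) give (4) and (5) with $C_{\rm res}=\kappa$.

For the converse, return to the original coordinates, where $u=\Pi_{\mathcal S^{\rm inv}}(\hat\gamma^{\rm ISD}-\gamma_{t^*})$. Projections do not increase length, so
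$$
R_n\le\frac{\lambda_{\max}(M)}{\lambda_{\min}(M)}\operatorname{MSPE}(\hat\gamma^{\rm ISD}).
$$
Inserting (4) and letting $m\to\infty$ shows that $nR_n$ is bounded. ∎

### B.4 Proof of Proposition 1

By Theorem 1, $Y_t=X_t^\top\beta^{\rm inv}+\eta_t$. The normal equations give $\hat\beta^{\rm inv}-\beta^{\rm inv}=UA_n^{-1}\zeta$ with $\zeta:=\frac1n\sum_{t\le n}Z_t\eta_t$. Hence $R_n\le\lambda_{\max}(M)\,\mathbb E|A_n^{-1}\zeta|^2$.

(i) The vectors $Z_t\eta_t$ are independent, with mean $U^\top\Sigma_t\delta_t^{\rm res}=0$ by (3). So $\mathbb E|A_n^{-1}\zeta|^2\le c_0^{-2}\,\mathbb E|\zeta|^2\le c_0^{-2}Ld/n$.

(ii) Given $Z_1,\dots,Z_n$, the vector $\zeta$ is centred with covariance at most $s^2A_n/n$. So $\mathbb E|A_n^{-1}\zeta|^2\le(s^2/n)\,\mathbb E\operatorname{tr}A_n^{-1}\le s^2Ld/n$. ∎
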